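\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newcommand{\W}{\mathcal W}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Imbalance: Sharp Error Exponents for the Distributed Projected Subgradient Algorithm over General Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over switching graphs with row stochastic weights, the distributed projected subgradient algorithm may fail to converge when the local costs have no common minimizer. We determine how large its error can be. The answer depends on the imbalance $\lambda\ge1$ of the network, a number computed from the Perron vectors of its periodic switching sequences. If some point is $\delta$-optimal for all local costs, then the asymptotic error is $O(\delta^{1/\lambda})$ in every dimension and under every switching sequence. The exponent $1/\lambda$ is the best possible for each value of $\lambda$. On every network with $\lambda>1$, even with affine costs, switching can repeatedly make all agents worse off by an unbounded factor. The same exponent governs the speed of the algorithm. Even when a common minimizer exists, the error guaranteed after $K$ steps on networks of imbalance $\lambda$ is $K^{-1/(2\lambda)+o(1)}$, and no non-increasing stepsize sequence improves the exponent. Finally, in a fixed dimension $m$ the asymptotic error is linear in $\delta$, with a worst-case factor $\lambda^{\Theta(m)}$ on every network.
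\end{abstract}

\section{Introduction}

In distributed convex optimization, agents minimize a sum of private cost functions by exchanging estimates with their neighbors. The basic method alternates an averaging step with a local projected subgradient step \cite{NO,NOP}. It solves the problem when the weight matrices are doubly stochastic.

Agents that broadcast can normalize the weights of the messages they receive, but not of those they send. The weight matrices are then only row stochastic. Most work on unbalanced graphs changes the algorithm, for example by push-sum corrections that use out-degrees \cite{NOl}, by auxiliary consensus variables \cite{MA}, by stepsizes tied to absolute probability vectors \cite{CKY}, or by a new averaging protocol \cite{LSY}. Less is known about the original method. For scalar costs, Sundaram and Gharesifard \cite{SG} observed that switching can cause oscillation, and proved for a resilient variant that the estimates approach the convex hull of the local minimizers.

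Li, Chen, Lou and Hong \cite{LCLH} asked what imbalance does to the performance of the original method. They showed that it converges under all uniformly jointly strongly connected sequences exactly when the local costs share a minimizer, and that a periodic sequence minimizes an explicit weighted sum. Most problems have no common minimizer and most sequences are not periodic. In that case their results give no bound on the error. A natural guess is that the estimates wander among minimizers of weighted sums, so that the error is proportional to the disagreement between the costs. We show that this guess is false and find the correct law.

Our question concerns the iterates themselves, not their averages. For the centralized subgradient method, the last iterate loses at most a logarithm against the rate $K^{-1/2}$ \cite{SZ,HLPR,ZG}. The logarithm disappears with suitable stepsizes \cite{JNN,ZG}, and in fixed dimension it can be replaced by a factor linear in the dimension \cite{BCCP}. Optimal last-iterate rates have also been obtained for a decentralized stochastic method \cite{WYDW}. These analyses concern one fixed objective. Over general graphs the effective objective changes with time, and we show that this changes the exponent of the rate. Our contributions are as follows.

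\begin{itemize}
\item We define the imbalance $\lambda$ of a switching network and prove a dimension-free bound $O(\delta^{1/\lambda})$ on the asymptotic error, where $\delta$ measures how far the costs are from sharing a minimizer.
\item We prove that the exponent $1/\lambda$ is optimal for every $\lambda>1$, and that no network with $\lambda>1$ admits a dimension-free bound linear in $\delta$.
\item Under the common minimizer condition of \cite{LCLH}, we show that the optimal rate exponent over networks of imbalance $\lambda$ is $1/(2\lambda)$. The lower bound covers all non-increasing stepsizes.
\item In dimension $m$, we show that the worst ratio of the asymptotic error to $\delta$ is $\lambda^{\Theta(m)}$.
\end{itemize}

Section II collects preliminaries and Section III formulates the problem. Section IV states the results, which are proved in Section V. Section VI gives two examples, and Section VII concludes.

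\textbf{Notations:} $|\cdot|$ is the Euclidean norm, $x'$ is the transpose, and $\ip xy=x'y$. The coordinate vectors are $e_i$, and $\one$ is the all-ones vector. Vector inequalities are entrywise. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on the network, and in the lower bounds also on the chosen exponent. We write $a\asymp b$ if $cb\le a\le Cb$.

\section{Preliminary knowledge}

\subsection{Convex analysis}

We write $\partial f(x)$ for the set of subgradients of a convex function $f$ at $x$. The projection $P_X$ onto a closed convex set $X$ satisfies $|P_X(x)-z|\le|x-z|$ for $z\in X$. The subgradients of a maximum of finitely many affine functions are the convex combinations of the gradients of the active ones.

\subsection{Graph theory}

A matrix $A=[a_{il}]$ is stochastic if it is nonnegative and $A\one=\one$. Its graph has an edge $(l,i)$ when $a_{il}>0$. If the graph is strongly connected, the Perron vector of $A$ is the unique stochastic vector $\mu$ with $\mu'A=\mu'$.

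A \emph{word} is a finite string of $n\times n$ stochastic matrices with positive diagonals whose graphs have a strongly connected union. A \emph{network} $\W$ is a finite nonempty set of words. A sequence $A(0),A(1),\dots$ is \emph{admissible} if it is a concatenation of words of $\W$. This covers three regimes of \cite{LCLH}: free switching (words of length one), periodic switching (a single word), and quasi-periodic switching (all orderings of one string).

Put $\Phi(k,s)=A(k)\cdots A(s)$. Admissible sequences are uniformly jointly strongly connected, and their positive weights are bounded away from zero. Hence the following standard result applies; see \cite{NO} and \cite[Lemmas 4 and 5]{LCLH}.

\begin{lemma}\label{mix}
There is $q\in(0,1)$, depending only on $\W$, such that every admissible sequence has stochastic vectors $\pi(k)\ge c\one$ with
\[
\pi(k)'=\pi(k+1)'A(k),\qquad \big|[\Phi(k,s)]_{il}-\pi_l(s)\big|\le Cq^{k-s}\quad(k\ge s).
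\]
\end{lemma}

\section{Formulation and algorithm}

Agents $1,\dots,n$ wish to minimize $\frac1n\sum_i f_i$ over $X\subset\R^m$. Starting from points $x_i(0)\in X$, they run the algorithm of \cite{NOP}:
\begin{equation}\label{alg}
v_i(k)=\sum_l a_{il}(k)x_l(k),\qquad x_i(k+1)=P_X\big(v_i(k)-\alpha_kd_i(k)\big),
\end{equation}
where $d_i(k)\in\partial f_i(v_i(k))$.

\begin{assumption}\label{a1}
(Costs) The set $X$ is compact and convex, with diameter at most $1$. Each $f_i$ is convex on a neighborhood of $X$, and its subgradients on $X$ have norm at most $1$.
\end{assumption}

\begin{assumption}\label{a2}
(Graphs and Stepsizes) The sequence $\{A(k)\}$ is admissible for $\W$, and $\{\alpha_k\}$ is positive and non-increasing.
\end{assumption}

A problem with diameter $R$ and subgradient bound $L$ is brought to this form by replacing $x,f_i,\alpha_k$ with $x/R$, $f_i/(LR)$, $\alpha_kL/R$. We call the stepsizes \emph{standard} if also $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. For an interval $I$ of integers, put $\alpha(I)=\sum_{k\in I}\alpha_k$.

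Let $f=(f_1,\dots,f_n)'$ and $f_i^*=\min_Xf_i$. Define the \emph{heterogeneity} and the \emph{error} by
\[
\delta=\min_{x\in X}\max_i\big(f_i(x)-f_i^*\big),\qquad E(k)=\max_{i,l}\big(f_i(x_l(k))-f_i^*\big).
\]
Thus $\delta=0$ is the common minimizer condition of \cite[Theorem 2]{LCLH}. Our lower bounds hold for the smaller quantity $\underline E(k)=\min_{i,l}(f_i(x_l(k))-f_i^*)$. For any convex combination of the costs, including their average, the optimality gap of each $x_l(k)$ lies between $\underline E(k)-\delta$ and $E(k)$.

For a finite concatenation $w=(A_1,\dots,A_p)$ of words of $\W$, let $\mu(w)$ be the average of the Perron vectors of the $p$ cyclic shifts of the product $A_p\cdots A_1$. These vectors were identified in \cite[Theorem 3]{LCLH}.

\begin{proposition}\label{per}
Under Assumptions \ref{a1} and \ref{a2}, with standard stepsizes and the periodic sequence $www\cdots$, all estimates converge to one minimizer of $\mu(w)'f$ over $X$.
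\end{proposition}

\begin{definition}
Let $\M$ be the set of all vectors $\mu(w)$. The \emph{imbalance} of $\W$ is
\begin{equation}\label{lam}
\lambda=\min_{\nu}\ \sup_{\mu\in\M}\ \frac{\max_i\mu_i/\nu_i}{\min_i\mu_i/\nu_i},
\end{equation}
where $\nu$ ranges over positive stochastic vectors.
\end{definition}

The minimum exists, because the supremum is lower semicontinuous in $\nu$ and tends to infinity at the boundary of the simplex. We fix a minimizer $\nu$. The number $\ln\lambda$ is the radius of $\M$ in Hilbert's projective metric. We have $\lambda=1$ exactly when $\M$ is a single point. This includes balanced, fixed and periodic networks. Under free switching, $\lambda>1$ as soon as two graphs have different Perron vectors.

We study three questions.
\begin{itemize}
\item How large can the error remain when $\delta>0$?
\item How fast does it vanish when $\delta=0$?
\item How do the answers depend on the dimension?
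\end{itemize}

\section{Main results}

\subsection{A dimension-free bound}

For integers $0\le s<K$, put
\[
\eps=\alpha_s+\frac1{\alpha([s,K))}.
\]

\begin{theorem}\label{up}
Under Assumptions \ref{a1} and \ref{a2},
\[
E(K)\le C\big(\delta+\eps\ln^2(\mathrm e+1/\eps)\big)^{1/\lambda},
\]
where $C$ depends only on $\W$.
\end{theorem}

Letting first $K$ and then $s$ tend to infinity gives part (i) below. Taking $s=\lfloor K/2\rfloor$ gives part (ii).

\begin{corollary}\label{cor}
Let Assumptions \ref{a1} and \ref{a2} hold.
\begin{enumerate}[(i)]
\item If $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then $\limsup_kE(k)\le C\delta^{1/\lambda}$.
\item If $\delta=0$ and $\alpha_k=(k+1)^{-1/2}$, then $E(K)\le CK^{-1/(2\lambda)}(\ln K)^{2/\lambda}$ for $K\ge2$.
\end{enumerate}
\end{corollary}

\subsection{Sharpness of the exponent}

The next two theorems hold in each of the following cases.
\begin{enumerate}[(a)]
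\item $\W$ is \emph{any} network with $\lambda>1$, and $\beta=(1+\frac1{10}\ln\lambda)^{-1}<1$.
\item $\lambda>1$ and $\beta>1/\lambda$ are arbitrary, and $\W$ is a suitable freely switching network of imbalance exactly $\lambda$, depending only on $\lambda$ and $\beta$.
\end{enumerate}

\begin{theorem}\label{low}
In cases (a) and (b), for every sufficiently small $\delta_0>0$ there are affine costs on a simplex of dimension $O(\ln(1/\delta_0))$ that satisfy Assumption \ref{a1}, have $\delta\le\delta_0$, and have the following property. For all standard stepsizes and all initial points, some admissible sequence gives
\[
\limsup_{k\to\infty}\underline E(k)\ge c\,\delta_0^{\beta}.
\]
\end{theorem}

\begin{remark}
Case (b) shows that the exponent in Corollary \ref{cor}(i) cannot be increased. Together with that corollary, case (a) shows that a network admits a dimension-free bound $O(\delta)$ if and only if $\lambda=1$. By Proposition \ref{per}, every periodic sequence has asymptotic error $O(\delta)$. Aperiodic switching is therefore unboundedly worse than all periodic sequences of the same network.
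\end{remark}

\begin{theorem}\label{rate}
In cases (a) and (b), for every $K\ge1$ and all $\alpha_0\ge\dots\ge\alpha_{K-1}>0$, there are a polyhedral problem satisfying Assumption \ref{a1} with $\delta=0$, a common initial point, and an admissible sequence such that
\[
\underline E(K)\ge cK^{-\beta/2}
\]
for every choice of subgradients.
\end{theorem}

\begin{remark}
The stepsizes in Theorem \ref{rate} may depend on $K$ and $\W$. In particular, the schedule of \cite{ZG} that makes the centralized last iterate optimal does not remove the loss. Averaging does remove it: summing \eqref{step} below shows that the $\alpha$-weighted average of an agent's estimates over $[s,K)$ has error $O(\delta+\eps)$. So on every network with $\lambda>1$ there is a polynomial gap between the last iterate and the average.
\end{remark}

\subsection{Fixed dimension}

The dimension grows in the preceding examples. The last theorem shows that it must.

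\begin{theorem}\label{dim}
There is an absolute constant $C_0$ such that the following hold for every network.
\begin{enumerate}[(i)]
\item Under Assumptions \ref{a1} and \ref{a2}, $E(K)\le C\lambda^{C_0m}(\delta+m^2\eps)$.
\item If $\lambda>1$ and $m$ is large enough, there is a problem in $\R^m$ satisfying Assumption \ref{a1}, with $\delta>0$, such that for all standard stepsizes and initial points some admissible sequence gives $\limsup_k\underline E(k)\ge c\lambda^{m/5}\delta$.
\end{enumerate}
The constants $c,C$ do not depend on $m$.
\end{theorem}

\section{Proofs}

\subsection{Supporting lemmas}

Define
\[
y(k)=\sum_i\pi_i(k)x_i(k),\quad D(k)=\max_{i,l}|x_i(k)-x_l(k)|,\quad V(k,z)=\sum_i\pi_i(k)|x_i(k)-z|^2,
\]
and $\bar d(k)=\max_i|d_i(k)|$. The difference $V(k,z)-|y(k)-z|^2$ does not depend on $z$ and lies in $[0,D(k)^2]$. All $x_i(k)$ and $v_i(k)$ are within $D(k)$ of $y(k)$.

We have $y(k)=\sum_i\pi_i(k+1)v_i(k)$ and $|x_i(k+1)-v_i(k)|\le\alpha_k\bar d(k)$. Unrolling \eqref{alg} and using Lemma \ref{mix} therefore gives
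\begin{equation}\label{cons}
|y(k+1)-y(k)|\le\alpha_k\bar d(k),\qquad D(k)\le Cq^{k-s}D(s)+C\sum_{r=s}^{k-1}q^{k-r}\alpha_r\bar d(r).
\end{equation}
Averaging the usual one-step estimate \cite[Lemma 8]{LCLH} with weights $\pi_i(k+1)$ gives, for $z\in X$,
\begin{equation}\label{step}
V(k+1,z)\le V(k,z)-2\alpha_k\sum_i\pi_i(k+1)\big(f_i(v_i(k))-f_i(z)\big)+\alpha_k^2\bar d(k)^2.
\end{equation}

\begin{lemma}\label{infl}
Let Assumption \ref{a2} hold. Let $I\subset[s,\infty)$ be a finite interval, and put $Q=\sum_{k\in I}\alpha_k\pi(k+1)$ and $t(I)=\min_iQ_i/\nu_i$.
\begin{enumerate}[(i)]
\item We have $c\alpha(I)\le t(I)\le\alpha(I)$ and $t(I)\nu\le Q\le(\lambda t(I)+C\alpha_s)\nu$.
\item Suppose that on $I$ the matrices agree with a stretch of $www\cdots$, except on an initial part no longer than a word of $\W$. Then $|Q-\alpha(I)\mu(w)|\le C_w\alpha_s$, where $C_w$ depends on $\W$ and $w$.
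\end{enumerate}
\end{lemma}

\begin{proof}
After removing boundedly many indices at each end, $I$ is empty or carries a concatenation $w$ of whole words. For the periodic sequence $www\cdots$, the vectors of Lemma \ref{mix} are periodic, so they are the Perron vectors of the cyclic products. By Lemma \ref{mix}, they differ from the actual $\pi(k)$ by at most $Cq^r$ at distance $r$ from the right end of the interval. Hence
\[
\Big|\sum_{k\in I}\big(\pi(k+1)-\mu\big)\Big|\le C\quad\text{for some }\mu\in\M.
\]
By \eqref{lam}, the sum of $\pi_i(k+1)/\nu_i-\lambda\pi_l(k+1)/\nu_l$ over any interval is at most $C$. Since $\alpha_k$ is non-increasing, summation by parts gives $Q_i/\nu_i\le\lambda Q_l/\nu_l+C\alpha_s$. The other claims in (i) follow from $\pi(k)\ge c\one$ and $\one'Q=\alpha(I)$.

In (ii), the same comparison bounds all partial sums of $\pi(k+1)-\mu(w)$ over $I$ by $C_w$, and we again sum by parts.
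\end{proof}

In the proofs of the upper bounds we subtract constants so that $f_i^*=0$. Then $0\le f_i\le1$ on $X$. Put $F=\nu'f$ and choose $x^*\in X$ with $F(x^*)\le\delta$.

\begin{lemma}\label{block}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\eps\le1/4$. There is $s'\in[s,K)$ with $\alpha([s',K))\ge1/(2\eps)$ and $D(k)\le C\eps$ for $k\ge s'$. Moreover, there is $C_1\ge\lambda$, depending only on $\W$, with the following property. If $\lambda<\rho\le2\lambda$, $I=[k_1,k_2)\subset[s',K)$ and $\alpha(I)\ge C_1\eps/(\rho-\lambda)$, then for all $z\in X$,
\begin{equation}\label{blk}
|y(k_2)-z|^2\le|y(k_1)-z|^2-2t(I)\big(F(y(k_2))-\rho F(z)\big)+Ct(I)^2.
\end{equation}
\end{lemma}

\begin{proof}
Take the least $s'$ with $\alpha([s,s'))\ge1$. Then $\alpha([s',K))\ge1/\eps-2\ge1/(2\eps)$. Also $s'-s\ge1/\eps$, so \eqref{cons} gives $D(k)\le C\eps$ for $k\ge s'$.

Now sum \eqref{step} over $I$. Since $\alpha(I)\ge\eps$, we have $|v_i(k)-y(k_2)|\le C\alpha(I)$ on $I$. Thus
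\[
|y(k_2)-z|^2\le|y(k_1)-z|^2-2Q'\big(f(y(k_2))-f(z)\big)+C\alpha(I)^2.
\]
For large $C_1$, Lemma \ref{infl} gives $t(I)\nu\le Q\le\rho t(I)\nu$. As $f\ge0$, \eqref{blk} follows.
\end{proof}

In particular, $E(K)\le CF(y(K))+C\eps$, so it suffices to bound $F(y(K))$.

\subsection{Proof of Theorem \ref{up}}

We use the moving reference point of Zamani and Glineur \cite[Lemma 2.1]{ZG}, with weights adapted to the factor $\rho$ in \eqref{blk}.

\emph{Step 1: blocks.} Put
\[
\kappa=\ln(\mathrm e+1/\eps),\quad \hat\eps=\delta+\eps\kappa^2,\quad \rho=\lambda+1/\kappa,\quad h=C_1\eps\kappa,\quad \bar h=C_1\hat\eps^{1/\rho}.
\]
Since $E(K)\le1$, we may assume that $\hat\eps$ is below a small constant. Then $\eps\le h\le\bar h\le C_1$.

Going backward from $K$, cut off one interval with $\alpha$-length in $[\bar h,2\bar h]$. Then cut off intervals with $\alpha$-length in $[h,2h]$ until the total first exceeds $1/(4\hat\eps)$. All these intervals lie in $[s',K)$. Number them $I_1,\dots,I_N$ in increasing time, and let $Y_0,\dots,Y_N=y(K)$ be the values of $y$ at their endpoints. With $t_j=t(I_j)$ and $\tau_j=\sum_{l\ge j}t_l$, we have
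\[
t_j\le2h\ \ (j<N),\qquad t_N\asymp\hat\eps^{1/\rho},\qquad \tau_1\asymp1/\hat\eps.
\]

\emph{Step 2: weights.} Put $u_N=1$ and $P_j=\sum_{l\ge j}u_lt_l$. Going backward, let $u_j\in(0,u_{j+1})$ be the solution of
\begin{equation}\label{wt}
\rho(u_{j+1}-u_j)P_{j+1}=u_j^2t_j.
\end{equation}
With $x=u_jt_j/P_{j+1}$, Bernoulli's inequality gives
\[
u_{j+1}/u_j=1+x/\rho\ge(1+x)^{1/\rho}=(P_j/P_{j+1})^{1/\rho}.
\]
Hence $u_j^\rho P_j\le t_N$. Since $P_j\ge u_j\tau_j$, we get $u_j\le(t_N/\tau_j)^\gamma$ with $\gamma=1/(\rho+1)<1/2$. Comparing sums with integrals gives
\begin{equation}\label{sums}
P_1\le2t_N^\gamma\tau_1^{1-\gamma},\qquad \sum_ju_j^2t_j\le\frac{t_N^{2\gamma}\tau_1^{1-2\gamma}}{1-2\gamma}\le C\kappa\,t_N^{2\gamma}\tau_1^{1-2\gamma}.
\end{equation}

\emph{Step 3: telescoping.} Define $z_j\in X$ by $z_1=x^*$ and $u_{j+1}z_{j+1}=u_jz_j+(u_{j+1}-u_j)Y_j$. Then
\[
u_{j+1}(Y_j-z_{j+1})=u_j(Y_j-z_j),\qquad u_jF(z_j)\le u_1\delta+\sum_{l<j}(u_{l+1}-u_l)F(Y_l).
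\]
Apply \eqref{blk} on $I_j$ with $z=z_j$, multiply by $u_j^2$, and sum. The squared distances telescope. By \eqref{wt}, the terms $F(Y_j)$ with $j<N$ cancel. What remains is
\[
2t_NF(Y_N)\le u_1^2+2\rho\delta u_1P_1+C\sum_ju_j^2t_j^2.
\]
By \eqref{sums} and the identity $(1+1/\rho)(1-2\gamma)=1-1/\rho$,
\[
F(Y_N)\le Ct_N+C\Big(\frac{\tau_1}{t_N}\Big)^{1-2\gamma}\Big(\frac1{\tau_1}+\delta+\kappa h\Big)\le C\hat\eps^{1/\rho}.
\]
Finally, $1/\lambda-1/\rho\le1/\kappa$ and $\hat\eps\ge\mathrm e^{-\kappa}$, so $\hat\eps^{1/\rho}\le\mathrm e\,\hat\eps^{1/\lambda}$. \hfill$\Box$

\subsection{A path along which all costs increase}

The lower bounds use a polygonal path. Each edge is a descent path for one weighted sum of the costs, yet all costs grow geometrically along the path. The following data describe it.

\begin{definition}
A \emph{ladder} for $\W$ consists of numbers $g>1>\sigma>0$; periodic sequences $\mu^j\in\M$, $\psi^j\in(0,\infty)^n$ and $b_j>0$, indexed by $j\in\mathbb Z$; and reals $p_0=1,p_1,p_2,\dots$ that equal $-1$ from some index on. With $c_r=p_{r+1}-p_r$, we require:
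\begin{enumerate}[(L1)]
\item $\ip{\mu^j}{\psi^s}\ge b_j$ for all $j,s$. Also $\ip{\mu^j}{\psi^{j-r}}\ge b_jg^rp_r$ for $r\ge0$, with equality for $r=0,1$.
\item $c_0+2\sum_{r\ge1}\sigma^rc_r\cos r\theta>0$ for all real $\theta$.
\item $\sum_{l=1}^r\sigma^{2l}c_l\ge1-g^r$ for all $r\ge1$.
\end{enumerate}
The \emph{exponent} of the ladder is $\ln(1/\sigma)/\ln(g/\sigma)$.
\end{definition}

\begin{lemma}\label{lad}
In cases (a) and (b) there is a ladder with exponent at most $\beta$. In case (a) we can take $g=\lambda^{1/5}$.
\end{lemma}

\begin{proof}
\emph{Case (a).} Put $g=\lambda^{1/5}$ and $\sigma=1/7$. The exponent is at most $\beta$ because $5\ln7<10$. Testing \eqref{lam} with an element of $\M$ in place of $\nu$, we find $\mu^0,\mu^1\in\M$ and agents $i,l$ with $\mu^0_l\mu^1_i/(\mu^0_i\mu^1_l)>g^4$. For $\psi^0=e_i+x\one$ and $\psi^1=e_l+x\one$, the ratio
\[
\frac{\ip{\mu^0}{\psi^1}\ip{\mu^1}{\psi^0}}{\ip{\mu^0}{\psi^0}\ip{\mu^1}{\psi^1}}
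\]
exceeds $g^4$ at $x=0$ and tends to $1$ as $x\to\infty$. Choose $x>0$ where it equals $g^4$. Rescale $\psi^1$ so that $\ip{\mu^0}{\psi^1}=g^2\ip{\mu^0}{\psi^0}$. Extend with period two and put $b_j=\ip{\mu^j}{\psi^j}$. Then $\ip{\mu^j}{\psi^{j-r}}$ equals $b_j$ for even $r$ and $g^2b_j$ for odd $r$.

Take $p_1=g$, $p_r=g^{-r}$ for $2\le r<J_0$, and $p_r=-1$ for $r\ge J_0$. This gives (L1). We have $c_0=g-1$, $|c_1|\le3(g-1)$, $|c_r|\le g-1$ for $2\le r\le J_0-2$, and $|c_{J_0-1}|\le2$. For large $J_0$,
\[
2\sum_{r\ge1}\sigma^r|c_r|\le\tfrac{19}{21}(g-1)+4\cdot7^{1-J_0}<g-1,
\]
which gives (L2) and (L3).

\emph{Case (b).} Choose $\omega>0$ with $1/\lambda<\omega/(1+\omega)<\beta$. Then $\lambda/(1+\omega)<\lambda-1$, so there is $\zeta\in(0,1)$ with $(\lambda-1)\zeta>\lambda/(1+\omega)$. Put $\sigma=g^{-\omega}$, which makes the exponent $\omega/(1+\omega)$. Put $\eta_r=\lambda-(\lambda-1)\zeta^r$.

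First take $p_r=\eta_rg^{-r}$ for all $r$. Then
\[
c_r=B_1(\zeta/g)^r-B_2g^{-r},\qquad B_1=(\lambda-1)(1-\zeta/g),\quad B_2=\lambda(1-1/g).
\]
The function in (L2) is $B_1\mathcal P_{\sigma\zeta/g}(\theta)-B_2\mathcal P_{\sigma/g}(\theta)$, where
\[
\mathcal P_x(\theta)=\frac{1-x^2}{(1-x)^2+2x(1-\cos\theta)}
\]
is the Poisson kernel. For $0<x<y<1$ the ratio $\mathcal P_y/\mathcal P_x$ is largest at $\theta=0$, so it is enough to check (L2) there. As $g\downarrow1$, the value at $\theta=0$ and the sum $\sum_{l\ge1}\sigma^{2l}c_l$ tend respectively to
\[
(\lambda-1)(1+\zeta)-\frac{2\lambda}{1+\omega}>0\qquad\text{and}\qquad(\lambda-1)\zeta-\frac{\lambda}{1+2\omega}>0.
\]
Fix $g>1$ for which both are positive. The sequence $c_l$ changes sign only once, from positive to negative. Hence all partial sums in (L3) are nonnegative, and (L2) and (L3) hold with a uniform margin. Now reset $p_r=-1$ for $r\ge n$. This changes the expressions in (L2) and (L3) by $O(\sigma^n)$, so both conditions persist for large $n$.

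Index $n$ agents modulo $n$. Put $Z=\sum_{r=0}^{n-1}(\eta_r-\zeta^{n-1})$ and
\[
\mu^j_{j-r}=(\eta_r-\zeta^{n-1})/Z\quad(0\le r<n),\qquad \psi^s=Ze_s+\zeta^{n-1}\one,\qquad b_j=1.
\]
Then $\ip{\mu^j}{\psi^{j-r}}=\eta_r\ge1$ for $0\le r<n$, which gives (L1).

Let $\W$ consist of the $n$ positive matrices $\one(\mu^j)'$. Whenever $A(k)=\one(\mu^j)'$ we have $\pi(k)=\mu^j$. So $\M$ contains every $\mu^j$ and lies in their convex hull. The largest and smallest entries of $\mu^j$ are $\mu^j_{j+1}$ and $\mu^j_j$, and their ratio is $\lambda$. The uniform vector in \eqref{lam} shows that the imbalance is at most $\lambda$. Every positive vector $\nu$ has $\nu_j\ge\nu_{j+1}$ for some $j$, so the imbalance is exactly $\lambda$.
\end{proof}

Fix a ladder, and a periodic choice of concatenations $w_j$ with $\mu(w_j)=\mu^j$. Constants may now depend on these data, but not on the integer $N$ below. As in performance estimation \cite{DT,THG}, we specify points by a Gram matrix and then interpolate function values. Put $T_j=\sigma^{2j}/(b_jg^j)$.

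\begin{lemma}\label{geo}
There is an integer $J\ge1$ with the following property. For every $N\ge1$ there are affinely independent points $U_{-J},\dots,U_N\in\R^{N+J}$ and affine maps $\ell^1,\dots,\ell^N:\R^{N+J}\to\R^n$ such that, with $\Delta_j=U_j-U_{j-1}$:
\begin{enumerate}[(i)]
\item $|\Delta_j|\le C\sigma^j$, and every affine function $\phi$ satisfies $|\nabla\phi|\le C\sum_s\sigma^{-s}|\phi(U_s)|$;
\item $\ell^j(U_s)\le g^s\psi^s$ for all $s$, with equality for $s=j-1,j$, and $\ell^j(U_s)=-b_jg^j\one$ for $s<j-J$;
\item $\sum_i\mu_i^j\nabla\ell_i^j=-\Delta_j/T_j$, and $|\nabla\ell^j_i|\le C(g/\sigma)^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $J$ so that $p_r=-1$ for $r\ge J$ and $b_j(1+\sum_l|c_l|)\le g^J\psi^s_i$ for all $i,j,s$.

The eigenvalues of the Toeplitz matrix $[\sigma^{|j-l|}c_{|j-l|}]_{-J<j,l\le N}$ lie between the minimum and maximum of the trigonometric polynomial in (L2). It is therefore the Gram matrix of a basis $\{\xi_j\}$ of $\R^{N+J}$ with $|x|^2\le C\sum_j\ip x{\xi_j}^2$ for all $x$. Put $U_{-J}=0$ and $\Delta_j=\sigma^j\xi_j$. Since $\ip{\nabla\phi}{\xi_j}=\sigma^{-j}(\phi(U_j)-\phi(U_{j-1}))$, (i) holds. Also $\ip{\Delta_j}{\Delta_{j-r}}=\sigma^{2j}c_r$ for $r\ge0$.

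Define $H_j(x)=b_jg^j-\ip{\Delta_j}{x-U_j}/T_j$. Summing increments gives, for $r\ge0$,
\[
H_j(U_{j-r})=b_jg^jp_r,\qquad H_j(U_{j+r})=b_jg^j\Big(1-\sum_{l=1}^r\sigma^{2l}c_l\Big).
\]
By (L1) and (L3),
\begin{equation}\label{H}
H_j(U_s)\le g^s\ip{\mu^j}{\psi^s},\quad\text{with equality for }s=j-1,j.
\end{equation}
Let $\ell^j=H_j\one+R^j$, where $R^j$ is the affine map with
\[
R^j(U_s)=g^s\big(\psi^s-\ip{\mu^j}{\psi^s}\one\big)\ \text{ if }|s-j|\le J,\qquad R^j(U_s)=0\ \text{ otherwise}.
\]
Claim (ii) follows from \eqref{H} when $|s-j|\le J$, and from the choice of $J$ otherwise. Since $\ip{\mu^j}{R^j}=0$, we have $\ip{\mu^j}{\ell^j}=H_j$, which gives the identity in (iii). By (i), the gradients of $H_j$ and $R^j_i$ have norm at most $C(g/\sigma)^j$.
\end{proof}

We call $[U_{j-1},U_j]$ edge $j$. Let $\bar T=\sum_{j=1}^NT_j$, and let $z(t)$, $0\le t\le\bar T$, be the path from $U_0$ to $U_N$ that crosses edge $j$ with velocity $\Delta_j/T_j$. The next lemma shows that the network can make the algorithm follow this path. It does not use the normalization in Assumption \ref{a1}.

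\begin{lemma}\label{track}
Let $X$ contain the path, and let $f$ have convex components with $f\ge\ell^j$ on $X$ and $f=\ell^j$ on edge $j$. Let $G_1\le\dots\le G_N$ and $\varrho>0$ be such that $G_j$ bounds every $|\nabla\ell_i^j|$ and the norm of every subgradient of every $f_i$ at points of $X$ within distance $\varrho$ of edge $j$.

Suppose that \eqref{alg} has run until time $k_0$ under Assumption \ref{a2}. Let $t_*\ge0$ and $k_1\ge k_0$ satisfy $t_*+\alpha([k_0,k_1))\le\bar T$. Put $z_k=z(t_*+\alpha([k_0,k)))$, $a=\alpha_{k_0}$, and
\[
\Theta^2=\max_i|x_i(k_0)-z_{k_0}|^2+a^2\Big(\sum_jG_j\Big)^2+a\sum_jT_jG_j^2.
\]
There are a constant $C_*$, depending only on $\W$ and the ladder, and an admissible continuation of the matrices such that, if $C_*\Theta\le\varrho$, then for every choice of subgradients
\[
|x_i(k)-z_k|\le C_*\Theta\qquad(1\le i\le n,\ k_0\le k\le k_1).
\]
\end{lemma}

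\begin{proof}
Let phase $j$ consist of the times $k$ with $z_k$ on edge $j$, where a common vertex is assigned to the later edge. In phase $j$, finish the current word of $\W$ and then use $w_jw_j\cdots$. Continue arbitrarily after $k_1$.

We use induction on $k$. Suppose that the bound holds before time $k$, and put
\[
b=\max_{k_0\le r\le k}\max_i|x_i(r)-z_r|,\qquad V_r=V(r,z_r).
\]
Let $r<k$ be in phase $j$. Then $\bar d(r)\le G_j$, and \eqref{cons} gives $D(r)\le C(q^{r-k_0}\Theta+aG_j)$. The hypotheses on $f$ give $f_i(v_i(r))-f_i(z_r)\ge\ip{\nabla\ell^j_i}{v_i(r)-z_r}$. Moreover,
\[
V_{r+1}=V(r+1,z_r)-2\ip{z_{r+1}-z_r}{y(r+1)-z_r}+|z_{r+1}-z_r|^2.
\]

Suppose first that $r+1$ is also in phase $j$. Then $z_{r+1}-z_r=-\alpha_r\sum_i\mu_i^j\nabla\ell_i^j$, and \eqref{step} yields
\[
V_{r+1}-V_r\le-2\alpha_r\sum_i\big(\pi_i(r+1)-\mu^j_i\big)\ip{\nabla\ell^j_i}{y(r)-z_r}+C\alpha_rG_j\big(q^{r-k_0}\Theta+aG_j\big).
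\]
These $r$ form an interval of $\alpha$-length at most $T_j$. On it, $y(r)-z_r$ has norm at most $b$ and total variation at most $2T_jG_j$. By Lemma \ref{infl}(ii) and summation by parts, the first terms on the right sum to at most $CaG_j(b+T_jG_j)$. The second terms, summed over all phases, give at most $C\Theta^2$.

Suppose next that $r+1$ is in a phase $j'>j$. Then $|z_{r+1}-z_r|\le aG_{j'}$, so $V_{r+1}-V_r\le CaG_{j'}(b+aG_{j'})$. Each $j'$ occurs at most once.

Adding these estimates gives $V_r\le C(\Theta b+\Theta^2)$ for all $r\le k$. Since $\pi(r)\ge c\one$, we get $b^2\le C(\Theta b+\Theta^2)$. Hence $b\le C_*\Theta$ for a suitable $C_*\ge1$, which closes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{low}}

Let $X=\operatorname{conv}\{U_0,\dots,U_N\}$. Let $f$ be affine, with $f(U_s)=g^s\psi^s$ for $s\ge0$ and $f(U_s)=0$ for $s<0$. By Lemma \ref{geo}(i), the diameter is at most $R=C$ and the gradients are bounded by $L=C(g/\sigma)^N$. Restricting the costs to the affine hull of $X$ does not change the iterates, so this is a problem in dimension $N$. We work in these units and normalize at the end. Rescaling preserves standard stepsizes.

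\emph{Step 1: descent.} By (L1), $U_0$ is the unique minimizer of $\ip{\mu^0}f$ on $X$. We claim that repeating $w_0$ from any word boundary makes all agents converge to $U_0$. This is a case of Proposition \ref{per}, and we include the short argument. Since $X$ is a simplex, $\ip{\mu^0}{f(x)-f(U_0)}\ge\gamma_0|x-U_0|$ on $X$ for some $\gamma_0>0$. By \eqref{step},
\[
V(k+1,U_0)\le V(k,U_0)-2\gamma_0\alpha_k|y(k)-U_0|+r_k,
\]
where
\[
r_k=-2\alpha_k\ip{\pi(k+1)-\mu^0}{f(y(k))-f(U_0)}+2L\alpha_kD(k)+L^2\alpha_k^2.
\]
By Lemma \ref{infl}(ii), the tails of $\sum\alpha_k(\pi(k+1)-\mu^0)$ are $O(\alpha_k)$. The increments of $f(y(k))$ are also $O(\alpha_k)$. Summation by parts, \eqref{cons} and $\sum\alpha_k^2<\infty$ show that $\sum r_k$ converges. So $V(k,U_0)$ converges and $\sum\alpha_k|y(k)-U_0|<\infty$. As $\sum\alpha_k=\infty$ and $D(k)\to0$, the limit is zero.

\emph{Step 2: ascent.} By Lemma \ref{geo}, Lemma \ref{track} applies with $G_j=CL$, $t_*=0$ and any $\varrho$. Running Step 1 long enough makes $\Theta$ and $a$ arbitrarily small. With the largest permitted $k_1$, all agents then come arbitrarily close to $U_N$. We alternate the two steps with tolerances tending to zero. This gives one admissible sequence along which all agents approach $U_N$ on a subsequence of times.

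\emph{Step 3: normalization.} We have $0\le f_i^*\le f_i(U_0)\le C$ and $f_i(U_N)\ge cg^N$. Dividing by $LR$, we obtain for large $N$
\begin{equation}\label{fin}
\delta\le C(\sigma/g)^N,\qquad \limsup_k\underline E(k)\ge c\sigma^N.
\end{equation}
Take the least $N$ for which the first bound is at most $\delta_0$. The ladder has exponent at most $\beta$, so $\sigma\ge(\sigma/g)^\beta$ and $\sigma^N\ge c\delta_0^\beta$. \hfill$\Box$

\subsection{Proof of Theorem \ref{rate}}

Take the least $N\ge1$ such that $G=(g/\sigma)^N\ge\sqrt K$. We construct a problem with $\delta=0$, diameter at most $C$, subgradients bounded by $CG$, and $\underline E(K)\ge cg^N$. These bounds will not depend on the stepsizes, so we may treat arbitrary non-increasing stepsizes in these units. The normalized error is then at least $c\sigma^N\ge cG^{-\beta}\ge cK^{-\beta/2}$.

\emph{Step 1: the costs.} On $X_1=\operatorname{conv}\{U_{-J},\dots,U_N\}$, let
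\[
\phi_i=\max\{0,\ell_i^1,\dots,\ell_i^N\}.
\]
By Lemma \ref{geo}(ii), $\phi_i(U_{-J})=0$, and $\phi_i=\ell^j_i\asymp g^j$ on edge $j$. Put $\varrho=c\sigma^N$ with $c$ small. By Lemma \ref{geo}(ii) and (iii), within distance $\varrho$ of edge $j$ we have $\phi_i\ge cg^j$, and $\ell_i^l<0$ for all $l>j+J$. So Lemma \ref{track} applies to $\phi$ with $G_j=C(g/\sigma)^j$.

If all agents are at $z_{k_0}$ at time $k_0$, then $\Theta^2\le C(a^2G^2+ag^N)$. Hence $C_*\Theta\le\varrho$ whenever
\[
a\le\bar a:=c\,\sigma^{2N}/g^N,
\]
with $c$ small enough. We also arrange $\bar a\le T_1$.

\emph{Step 2: the starting time.} Let $k_0\in\{0,\dots,K\}$ be the least index such that $\alpha([k_0,K))\le\bar T$ and $\alpha_k\le\bar a$ for $k_0\le k<K$. Put $t_*=\bar T-\alpha([k_0,K))$, and let $j_*$ be the edge to which $z(t_*)$ is assigned. We claim that
\begin{equation}\label{big}
\alpha_kG^2\ge cg^{j_*}\qquad(k<k_0).
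\end{equation}
By monotonicity it suffices to consider $k=k_0-1$. If $\alpha_k>\bar a$, then $\alpha_kG^2\ge cg^N$. Otherwise, minimality of $k_0$ gives $\alpha([k,K))>\bar T$. Then $\alpha_kG^2\ge K\alpha_k>T_1$. Also $t_*<\alpha_k\le T_1$, so $j_*=1$. This proves \eqref{big}.

\emph{Step 3: waiting.} If $k_0=0$, use $f=\phi$ on $X_1$ and start all agents at $z(t_*)$. Otherwise we keep them there for $k_0$ steps by spending one new coordinate per step, a familiar device in subgradient lower bounds \cite{HLPR}. Choose $\Lambda=CG$ and $S>0$ such that
\[
\max_i\phi_i(z(t_*))<\Lambda S\le Cg^{j_*},\qquad \alpha_k\Lambda\ge S\quad(k<k_0).
\]
This is possible by \eqref{big}: fix the product $\Lambda S$ first, and then take the constant in $\Lambda$ large. Note that $S\le C$. Define
\[
X=X_1\times\operatorname{conv}\{Se_0,\dots,Se_{k_0}\},\qquad f_i(x,u)=\max\Big\{\phi_i(x),\ \Lambda\max_{k<k_0}(u_k-u_{k+1})\Big\}.
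\]
All costs attain their minimum $0$ at $(U_{-J},Se_{k_0})$. The diameter and subgradients satisfy the stated bounds.

Start all agents at $(z(t_*),Se_0)$. At $(z(t_*),Se_k)$ with $k<k_0$, every cost has the unique subgradient $(0,\Lambda(e_k-e_{k+1}))$. Since $\alpha_k\Lambda\ge S$, the projected step leads to $(z(t_*),Se_{k+1})$, whatever the graph.

From time $k_0$ on, the second entry of the maximum is nonpositive. It is inactive while the $x$-components stay within $\varrho$ of the path, because $\phi_i>0$ there. So $u$ stays fixed and the $x$-components run \eqref{alg} for $\phi$. By Lemma \ref{track} they do stay within $\varrho$ of the path, and at time $K$ they are within $\varrho$ of $U_N$. Every cost is at least $cg^N$ there. \hfill$\Box$

\subsection{Proof of Theorem \ref{dim}}

Part (ii) is \eqref{fin} with $N=m$ and $g=\lambda^{1/5}$. In that problem $\delta>0$ by Corollary \ref{cor}(i).

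Part (i) is a multiplicative counterpart of the centralized bound of Beretta, Cesari, Colomboni and Paudice \cite{BCCP}. It uses the following counting lemma, which is in the spirit of that work. We prove it in the form we need.

\begin{lemma}\label{count}
Let $Z_0,\dots,Z_M\in\R^m$ be such that, for each $i$, the distance $|Z_j-Z_i|$ is strictly decreasing in $j$ for $j>i$. Then $M\le C_0m$ for an absolute integer $C_0$.
\end{lemma}

\begin{proof}
Constants in this proof are absolute. Assume $M\ge2$ and $Z_M=0$. For $j<M$ put $W_j=Z_{j+1}-Z_j\ne0$ and $r_j=\operatorname{diam}\{Z_j,\dots,Z_M\}$. Then $r_j$ is non-increasing and $|W_j|\le r_j\le2|W_j|$. For $i<j<M$, put
\[
B_{ij}=|Z_j-Z_i|^2-|Z_{j+1}-Z_i|^2>0.
\]

Fix $i$, and group the indices $j\in(i,M)$ by the integer $s$ with $2^{-s-1}<r_j\le2^{-s}$. Let $j(s)$ be the first index of a nonempty group, and put $\xi_s=2^sZ_{j(s)}$, so that $|\xi_s|\le1$. For $j<l$, the inequality $|Z_j|\le|Z_l-Z_j|$ gives $2\ip{Z_j}{Z_l}\le|Z_l|^2$. Hence $\ip{\xi_s}{\xi_{s'}}\le2^{s-s'-1}$ for $s<s'$.

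Split the Gram matrix of the $\xi_s$ into entrywise positive and negative parts, $\Gamma=\Gamma^+-\Gamma^-$. The row sums of $\Gamma^+$ are at most $2$. Let $\bar x$ be the entrywise absolute value of a vector $x$. Since $\bar x'\Gamma\bar x\ge0$,
\[
x'\Gamma x\le\bar x'(\Gamma^++\Gamma^-)\bar x\le2\bar x'\Gamma^+\bar x\le4|x|^2.
\]
It follows that $\sum_s\ip{Z_i}{\xi_s}^2\le4r_i^2$.

By telescoping, the sum of $B_{ij}$ over group $s$ is at most
\[
|Z_{j(s)}-Z_i|^2-|Z_i|^2\le4^{-s}+2^{1-s}|\ip{Z_i}{\xi_s}|.
\]
In that group $|W_j|\ge2^{-s-2}$, and $2^{-s}<2r_i$. Therefore
\[
\sum_{j>i}\frac{B_{ij}^2}{|W_j|^2}\le16\sum_s\big(2^{-s}+2|\ip{Z_i}{\xi_s}|\big)^2\le Cr_i^2.
\]
For $j\ge i+2$ we have $2\ip{W_i}{W_j}=B_{i+1,j}-B_{ij}$. So the unit vectors $\hat W_j=W_j/|W_j|$ satisfy $\sum_{j>i}\ip{\hat W_i}{\hat W_j}^2\le C$ for every $i$. Their Gram matrix has trace $M$, rank at most $m$, and squared Frobenius norm at most $CM$. The Cauchy--Schwarz inequality for its eigenvalues gives $M^2\le CmM$.
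\end{proof}

To prove (i), we may assume that $m^2\eps$ is below a small constant. Put $\rho=\lambda(1+1/m)$ and $h=C_1m\eps$. Going backward from $K$, cut from $[s',K)$ intervals with $\alpha$-length in $[h,2h]$ and total $\alpha$-length at least $1/(4\eps)$. Define $Y_0,\dots,Y_N$ and $t_j$ as in the proof of Theorem \ref{up}.

Let $\tilde F=F+C_2mh$ with a large constant $C_2\ge2$. Since $|Y_j-Y_{j-1}|\le2h$, we have $\tilde F(Y_j)\le\rho\tilde F(Y_{j-1})$. Since $\rho-1\ge1/m$, the shift also absorbs the last term of \eqref{blk}:
\begin{equation}\label{fej}
|Y_j-z|^2\le|Y_{j-1}-z|^2-2t_j\big(\tilde F(Y_j)-\rho\tilde F(z)\big),\qquad z\in X.
\end{equation}
Summing \eqref{fej} with $z=x^*$ shows that $F_0:=\min_j\tilde F(Y_j)\le C(\delta+m^2\eps)$.

Suppose that $\tilde F(Y_N)>\rho^MF_0$ with $M=C_0m+1$. For $0\le r\le M$, let $j_r$ be the last index with $\tilde F(Y_{j_r})\le\rho^rF_0$. Because $\tilde F$ grows by at most a factor $\rho$ per block, $j_0<\dots<j_M<N$. Put $Z_r=Y_{j_r}$. For $j>j_{r+1}$ we have $\tilde F(Y_j)>\rho\tilde F(Z_r)$, so \eqref{fej} gives $|Y_j-Z_r|<|Y_{j-1}-Z_r|$. Thus $Z_0,\dots,Z_M$ contradict Lemma \ref{count}. Hence
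\[
F(y(K))\le\rho^{C_0m+1}F_0\le C\lambda^{C_0m}(\delta+m^2\eps),
\]
which proves (i). \hfill$\Box$

\section{Illustrative examples}

\emph{Free switching.} Let two agents switch between the matrices $\one(\mu^0)'$ and $\one(\mu^1)'$, where $\mu^0=(1/3,2/3)'$ and $\mu^1=(2/3,1/3)'$. Here $\lambda=2$, so the asymptotic error is $O(\sqrt\delta)$ by Corollary \ref{cor}, and it is not $O(\delta)$ by Theorem \ref{low}.

The mechanism is visible in the cost vectors. For $1<g<2$, consider
\[
(1,0)\to(0,g)\to(g^2,0)\to(0,g^3)\to\cdots.
\]
The first move lowers $\ip{\mu^1}f$, the second lowers $\ip{\mu^0}f$, and so on, while the total cost grows geometrically. The ladder turns a sequence of this kind into a trajectory of \eqref{alg}.

In the problem of Theorem \ref{low}, the local costs are within constant factors of each other. So the whole convex hull of the Pareto optimal points and the local minimizers has error $O(\delta_0)$. The estimates do not approach this hull, in contrast with the scalar behavior in \cite{SG}.

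\emph{Quasi-periodic switching.} Let $\W=\{(A_1,A_2),(A_2,A_1)\}$, where
\[
A_1=\begin{bmatrix}1/2&1/2\\1/2&1/2\end{bmatrix},\qquad A_2=\begin{bmatrix}3/4&1/4\\1/2&1/2\end{bmatrix}.
\]
Then $\pi_1(k)=1/2$ if $A(k)=A_1$, and $\pi_1(k)=1/2+\pi_1(k+1)/4$ if $A(k)=A_2$. This gives
\[
\mu_1(A_1,A_2)=\tfrac{72}{128},\qquad \mu_1(A_1,A_2,A_2,A_1)=\tfrac{73}{128}.
\]
So $\lambda>1$ and all our lower bounds apply. In particular, the sequence constructed for Theorem \ref{low} makes the algorithm oscillate. The assertion in \cite[Theorem 4]{LCLH} that quasi-periodic switching between two graphs always gives convergence therefore needs an additional hypothesis. We have not used that assertion.

\section{Conclusions}

The weights of the periodic sequences of a network control the algorithm under all of its switching sequences. Their spread $\lambda$ gives the asymptotic error $\delta^{1/\lambda}$ and the rate $K^{-1/(2\lambda)+o(1)}$, and both exponents are optimal as functions of $\lambda$. In dimension $m$, the loss becomes a factor $\lambda^{\Theta(m)}$.

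Two finer questions remain open. Our extremal networks use more agents as the exponent approaches $1/\lambda$. For an individual network we have only located the exact exponent between $1/\lambda$ and $(1+\frac1{10}\ln\lambda)^{-1}$. We have also not determined the constant in the exponent $\Theta(m)$.

\end{document}
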